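# Skipping schedules in a Halpern-type method for split general systems of variational inequalities: when extra evaluations destroy convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent Halpern-type method for the split general system of variational inequalities involves two nonexpansive mappings $T$ and $S$. The second enters through $c_nI+(1-c_n)S$, so a step with $c_n=1$ skips it. Under Wittmann's conditions on the anchor weights, we ask which schedules $\{c_n\}\subset[0,1]$ always lead to the nearest common solution. For problems satisfying a Slater condition, we give a necessary and sufficient Fourier criterion. For general consistent problems, we give a sufficient criterion when $\inf c_n>0$, and we show that additional evaluations of $S$ can destroy convergence. Take anchor weights $1/(n+1)$ and $c_n=1/2$ at the evaluation times. Then evaluating $S$ only at the times $\lfloor k^\theta\rfloor$, $\theta>1$, solves every consistent problem if and only if $\theta$ is not an integer. Every enlargement of this set of times does so if and only if $\theta<2$.

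**Keywords.** Halpern iteration; Nonexpansive mappings; Slater condition; Split general system of variational inequalities; Uniform distribution.

## 1. Introduction

Split problems couple a constraint in one Hilbert space with a constraint on a linear image in another. The first such model was the split feasibility problem of Censor and Elfving [8], which Censor, Gibali and Reich [9] extended to variational inequalities. In another direction, Ceng, Wang and Yao [7] studied a general system of variational inequalities, whose projection form is
$$x^*=P_C(I-\lambda A)y^*,\qquad y^*=P_C(I-\mu B)x^*.$$
The split general system (SGSV) of Siriyan and Kangtunyakarn [15] also requires $(Dx^*,Dy^*)$ to solve a second system of this kind.

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $D:H_1\to H_2$ be bounded and linear. Let $A,B:H_1\to H_1$ be $d$-inverse strongly monotone, and let $\bar A,\bar B:H_2\to H_2$ be $\bar d$-inverse strongly monotone. For $\lambda,\mu\in(0,2d)$, $\bar\lambda,\bar\mu\in(0,2\bar d)$ and $\eta>0$ with $\eta\|D\|^2<1$, put
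$$G_C=P_C(I-\lambda A)P_C(I-\mu B),\qquad G_Q=P_Q(I-\bar\lambda\bar A)P_Q(I-\bar\mu\bar B),$$
$$G=G_C\big(I-\eta D^*(I-G_Q)D\big).$$
When the SGSV is solvable, the fixed point set $F(G)$ consists of the first components of its solutions [15].

Let $T,S:C\to C$ be nonexpansive, and assume that $\mathcal F=F(G)\cap F(T)\cap F(S)\neq\emptyset$. For $u,x_1\in C$, Worapun and Kangtunyakarn [17] proposed the iteration
$$y_n=Gx_n,\qquad x_{n+1}=\alpha_nu+\beta_nT\big(c_ny_n+(1-c_n)Sy_n\big),\tag{1.1}$$
where $\alpha_n,\beta_n,c_n\in[0,1]$. We assume their conditions throughout:

* (C1) $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
* (C2) $\alpha_n+\beta_n\le1$ and $\sum(1-\alpha_n-\beta_n)<\infty$.

Theorem 3.1 of [17] asserts that $x_n\to P_{\mathcal F}u$ with no further condition on $\{c_n\}$. Some condition is needed, since the choice $c_n\equiv1$ never uses $S$. The statement nevertheless raises a natural question: *at which steps may $S$ be skipped?*

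Fix $\{\alpha_n\}$ and $\{\beta_n\}$. We call the schedule $\{c_n\}$ **admissible** if $x_n\to P_{\mathcal F}u$ strongly for all data as above. We call it **Slater-admissible** if this holds for all data satisfying
$$F(G)\cap F(T)\cap\operatorname{int}F(S)\neq\emptyset.\tag{1.2}$$

Condition (C1) is Wittmann's condition [16] for Halpern's iteration [13]. Bauschke [3] treated cyclic control of several mappings, assuming that their compositions have no extra fixed points. The closest result known to us is due to Dinis and Pinto [10]. It covers (1.1) with $G=I$ and $\beta_n=1-\alpha_n$, even in CAT(0) spaces, provided that
$$0<\liminf c_n\le\limsup c_n<1,\qquad \sum|c_{n+1}-c_n|<\infty.$$
These hypotheses allow only finitely many skips.

In this paper, we characterize all Slater-admissible schedules (Theorem 3.1). The criterion shows that, under (1.2), using $S$ more often never destroys the guarantee of convergence. Without (1.2), a localized form of the criterion is sufficient when $\inf c_n>0$ (Theorem 3.2), but using $S$ more often can be harmful. For $\alpha_n=1-\beta_n=1/(n+1)$, every set of evaluation times whose gaps grow faster than $\sqrt n$ has an enlargement that fails for two rotations of $\mathbb R^3$ (Theorem 3.3).

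Section 4 gives exact answers for uniformly recurrent evaluation times and, with the weights $1/(n+1)$, for the times $\lfloor k^\theta\rfloor$. In both cases $c_n$ is assumed to stay away from $0$ and $1$ at the evaluation times. The simplest special case removes the variation condition of [10] in Hilbert spaces.

## 2. Preliminaries

The mapping $D^*(I-G_Q)D$ is $1/(2\|D\|^2)$-inverse strongly monotone when $D\ne0$. Hence $G$ is a composition of averaged mappings and is itself averaged [4, Chapter 4]. In particular, $G$ is nonexpansive, and there is $\kappa>0$ such that
$$\|Gx-w\|^2\le\|x-w\|^2-\kappa\|x-Gx\|^2\qquad(x\in H_1,\ w\in F(G)).\tag{2.1}$$
Applying (2.1) to $x=Tq$, where $GTq=q$, and to $w\in\mathcal F$ shows that $F(GT)=F(G)\cap F(T)$.

Put
$$\varepsilon_n=1-c_n,\qquad\rho_n=1-\alpha_n-\beta_n,\qquad\Delta_n=|\alpha_{n+1}-\alpha_n|.$$
For a sequence $\{f_n\}$ and a finite interval $J\subset\mathbb N$, write $f(J)=\sum_{n\in J}f_n$. A **window sequence** is a sequence of finite intervals $W_j$ such that $\min W_j\to\infty$ and $\alpha(W_j)\to\delta$ for some $\delta\in(0,1]$.

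Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=e^{2\pi it}$. For finitely supported $b$, put $\hat b(\omega)=\sum_nb(n)e(n\omega)$. Let $\mathcal M$ be the set of finite positive Borel measures $\sigma$ on $\mathbb T$ with $\sigma(\{0\})=0$. For $\sigma\in\mathcal M$, define
$$\Lambda_\sigma(J)=\min\Big\{1,\ \inf_\nu\Big(\int|\hat\nu|^2\,d\sigma+\sum_n\frac{\nu(n)^2}{\varepsilon_n}\Big)\Big\},$$
where $\nu$ ranges over the probability vectors on $\{n\in J:\varepsilon_n>0\}$ and $\inf\emptyset=\infty$. Thus $\Lambda_\sigma(J)$ is small when the evaluations of $S$ in $J$ carry a well-spread average that cancels the frequencies of $\sigma$.

The following lemma is our main tool. Its first step uses the monotonicity of distances along orbits, as in the nonlinear ergodic theorems of Baillon [2] and of Brézis and Browder [6]. Here the starting point varies, and the weights need not be almost shift invariant.

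**Lemma 2.1.** *Let $C_0$ be a separable closed convex subset of a Hilbert space, and let $R:C_0\to C_0$ be nonexpansive with $F(R)\ne\emptyset$. There is $\sigma\in\mathcal M$ with the following property. Let $\{w_j\}\subset C_0$ be bounded, and let $N_j\ge0$ be integers such that*
$$\|w_j-q\|-\|R^{N_j}w_j-q\|\to0\quad\text{for all }q\in F(R).\tag{2.2}$$
*Let $\nu_j$ be probability vectors on $\{0,\dots,N_j\}$ with $\max\nu_j\to0$ and $\int|\hat\nu_j|^2d\sigma\to0$, and let $\nu_j'$ have the same properties. If*
$$\sum_n\nu_j(n)R^nw_j\rightharpoonup p,\qquad\sum_n\nu'_j(n)R^nw_j\rightharpoonup p',$$
*then $p=p'\in F(R)$.*

*Proof.* **Step 1.** *A spectral measure for each averaging procedure.*

Consider any bounded $\{w_j\}\subset C_0$ and any finitely supported probability vectors $\nu_j$ on $\{0,1,\dots\}$ with $\max\nu_j\to0$. For a bounded array $f(j,n)$, let $\mathbb Ef$ be the limit of $\sum_n\nu_j(n)f(j,n)$ along a fixed free ultrafilter. For vectors, take the weak limit. Put
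$$Y_h(j,n)=R^{n+h}w_j,\qquad p_h=\mathbb EY_h\in C_0\qquad(h\ge0).$$

If $f$ is real and nonincreasing in $n$, then
$$0\le\sum_n\nu_j(n)\big(f(j,n)-f(j,n+1)\big)\le2\sup|f|\,\max\nu_j\to0.$$
Consequently, $\mathbb E\|Y_h-q_0\|^2$ is independent of $h$ for each $q_0\in F(R)$, and $\mathbb E\|Y_h-Y_k\|^2$ depends only on $|h-k|$.

Fix such a $q_0$. The positive definite kernel $\mathbb E\langle Y_h-q_0,Y_k-q_0\rangle$ depends only on $|h-k|$. By Herglotz's theorem, there is a finite positive measure $\tau$ such that
$$\Big\|\sum_hb(h)(p_h-q_0)\Big\|^2\le\mathbb E\Big\|\sum_hb(h)(Y_h-q_0)\Big\|^2=\int|\hat b|^2d\tau$$
for every finitely supported real $b$.

Let $b_m$ be the uniform probability on $\{0,\dots,m-1\}$. Since $\hat b_m\to\mathbf 1_{\{0\}}$ in $L^2(\tau)$, the means $m^{-1}\sum_{h<m}p_h$ converge strongly to some $q\in C_0$. Applying the last inequality to $b-\hat b(0)b_m$ and letting $m\to\infty$ gives
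$$\Big\|\sum_hb(h)(p_h-q)\Big\|^2\le\int|\hat b|^2d\tau_0,\tag{2.3}$$
where $\tau_0\in\mathcal M$ is the restriction of $\tau$ to $\mathbb T\setminus\{0\}$.

Expanding $\mathbb E\|Y_{h+1}-Rq\|^2\le\mathbb E\|Y_h-q\|^2$ about $q_0$, we obtain
$$\|Rq-q_0\|^2-2\langle p_{h+1}-q_0,Rq-q_0\rangle\le\|q-q_0\|^2-2\langle p_h-q_0,q-q_0\rangle.$$
Averaging over $h$ yields $\|Rq-q\|^2\le0$, so $q\in F(R)$. For $x\in C_0$, we may therefore expand $\mathbb E\|Y_h-R^hx\|^2\le\mathbb E\|Y_0-x\|^2$ about $q$ in the same way. This gives
$$2\langle x-q,p_0-q\rangle\le2\langle R^hx-q,p_h-q\rangle+\|x-q\|^2-\|R^hx-q\|^2.\tag{2.4}$$

**Step 2.** *One measure for all procedures.*

The pairs $(p_0,q)$ arising in Step 1 form a subset of the separable space $C_0\times C_0$. Choose a dense sequence $(p_0^i,q^i)$ among them, with associated $p_h^i$ and $\tau_0^i$, and put
$$\sigma=\sum_{i\ge1}\frac{2^{-i}\,\tau_0^i}{1+\tau_0^i(\mathbb T)}.$$

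Let $w_j,N_j,\nu_j$ be as in the statement. Use the $i$th instance of (2.4) with $x=R^nw_j$ and $h=N_j-n$, and average with the weights $\nu_j(n)$. Reversing a real sequence does not change the modulus of its Fourier transform. So, by (2.3), the averaged right-hand side is at most
$$2\|w_j-q^i\|\Big(\int|\hat\nu_j|^2d\tau_0^i\Big)^{1/2}+\|w_j-q^i\|^2-\|R^{N_j}w_j-q^i\|^2,$$
which tends to zero. Thus $\langle p-q^i,p_0^i-q^i\rangle\le0$ for every $i$.

Step 1, applied to $w_j$ and $\nu_j$ themselves, produces a pair $(p,q)$ with $q\in F(R)$. Approximating it by the pairs $(p_0^i,q^i)$ gives $\|p-q\|^2\le0$. Hence $p\in F(R)$, and likewise $p'\in F(R)$.

**Step 3.** *The two limits agree.*

The function $\psi(x)=\|x-p\|^2-\|x-p'\|^2$ is continuous and affine. By (2.2) and monotonicity, its oscillation on $\{R^nw_j:0\le n\le N_j\}$ tends to zero. Hence $\psi(p)=\psi(p')$, which means that $p=p'$. □

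## 3. The convergence theorems

**Theorem 3.1.** *Assume (C1) and (C2), and let $\{c_n\}\subset[0,1]$ be arbitrary. The following statements are equivalent.*

1. *The schedule is Slater-admissible.*
2. *We have $x_n\to P_{\mathcal F}u$ whenever $C=H_1$, $G=I$, $T$ is linear and orthogonal, $S$ is the projection onto a half-space, and (1.2) holds.*
3. *We have $\Lambda_\sigma(W_j)\to0$ for every $\sigma\in\mathcal M$ and every window sequence $\{W_j\}$.*

*In particular, if $\{c_n\}$ is Slater-admissible and $0\le c_n'\le c_n$, then $\{c_n'\}$ is Slater-admissible.*

**Theorem 3.2.** *Assume (C1), (C2) and $\inf c_n>0$. Suppose that, for every $\sigma\in\mathcal M$ and $\zeta>0$, a tail of $\mathbb N$ can be partitioned into consecutive finite intervals $J_1,J_2,\dots$ whose masses $a_i=\alpha(J_i)$ satisfy the following conditions:*

* *(a) $a_i\to0$ and $\sum|a_{i+1}-a_i|<\infty$;*
* *(b) $a_i\,\varepsilon(J_i)\to0$;*
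* *(c) $\limsup_j\sum_{J_i\subset W_j}a_i\Lambda_\sigma(J_i)\le\zeta$ for every window sequence $\{W_j\}$.*

*Then the schedule is admissible.*

*Proof of Theorems 3.1 and 3.2.* Steps 1–3 hold for every schedule. Put
$$z=P_{\mathcal F}u,\quad v_n=c_ny_n+\varepsilon_nSy_n,\quad d_n=\|y_n-Sy_n\|,\quad g_n=\alpha_n\langle u-z,y_n-z\rangle.$$
The letter $M$ denotes constants that depend only on the data and the parameter sequences.

**Step 1.** *Basic estimates.*

For $w\in\mathcal F$, we have $\|Tv_n-w\|\le\|x_n-w\|$. Hence
$$\|x_{n+1}-w\|\le\alpha_n\|u-w\|+\beta_n\|x_n-w\|+\rho_n\|w\|.$$
The right-hand side is a convex combination, so all the iterates are bounded. It follows that $\|x_{n+1}-Tv_n\|\le M(\alpha_n+\rho_n)$. By (2.1),
$$\kappa\|x_n-y_n\|^2+\|y_n-w\|^2-\|v_n-w\|^2\le\|x_n-w\|^2-\|x_{n+1}-w\|^2+M(\alpha_n+\rho_n).\tag{3.1}$$
Also $\|y_n-w\|^2-\|v_n-w\|^2\ge c_n\varepsilon_nd_n^2$. Therefore every interval $W$ with $\alpha(W)\le2$ satisfies
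$$\sum_{n\in W}\big(\|x_n-y_n\|^2+c_n\varepsilon_nd_n^2\big)\le M.\tag{3.2}$$

Under (1.2), the classical interior point argument for Fejér sequences [4, Chapter 5] gives more. Choose $w\in\mathcal F$ such that $F(S)$ contains the closed ball of radius $t>0$ about $w$. If $y_n\neq v_n$, put $w'=w+t(y_n-v_n)/\|y_n-v_n\|$. Expanding $\|v_n-w'\|^2\le\|y_n-w'\|^2$ gives
$$\|y_n-w\|^2-\|v_n-w\|^2\ge2t\,\varepsilon_nd_n.$$
This is trivial if $y_n=v_n$. Thus, under (1.2), inequality (3.1) yields
$$\sum_{n\in W}\varepsilon_nd_n\le M\qquad\text{whenever }\alpha(W)\le2.\tag{3.3}$$

**Step 2.** *If $\limsup_jg(W_j)\le0$ for every window sequence, then $x_n\to z$.*

Put $s_n=\|x_n-z\|^2$ and $s=\limsup s_n$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives
$$s_{n+1}\le(1-\alpha_n)s_n+2\alpha_n\langle u-z,x_{n+1}-z\rangle+M\rho_n.\tag{3.4}$$
Fix $\delta\in(0,1]$. Choose a window sequence $W_j=[m_j,m_j')$ with $s_{m_j'}\to s$ and $\alpha(W_j)\to\delta$.

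Summation by parts and (C1) give $\sum_{W_j}\alpha_n(x_{n+1}-x_n)\to0$. The Cauchy–Schwarz inequality and (3.2) give $\sum_{W_j}\alpha_n\|x_n-y_n\|\to0$. Moreover, (3.4) shows that $s_n\ge s-M\delta-o(1)$ uniformly on $W_j$. Summing (3.4), we obtain
$$s_{m_j'}\le s_{m_j}-\delta(s-M\delta)+2g(W_j)+o(1).$$
Hence $s\le M\delta$. Since $\delta$ is arbitrary, $s=0$.

**Step 3.** *An estimate on an arbitrary interval.*

Let $C_0\subset C$ be a separable closed convex $GT$-invariant set containing $z$ and all $y_n$. Such a set is obtained by repeatedly adjoining images and rational convex combinations, and then taking the closure. Let $R$ be the restriction of $GT$ to $C_0$, and let $\sigma$ be given by Lemma 2.1.

Choose a dense sequence $\{q_i\}$ in $F(R)$, and define
$$\Phi(x)=\sum_{i\ge1}2^{-i}\big(\|x-q_i\|-\|q_i\|\big),$$
$$r_n=\|y_{n+1}-Ry_n\|+\varepsilon_nd_n,\qquad\ell_n=\Phi(y_n)-\Phi(Ry_n)\ge0.$$
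The function $\Phi$ is 1-Lipschitz, and $\|y_{n+1}-Ry_n\|\le\|x_{n+1}-Ty_n\|$. Therefore
$$r_n\le M(\alpha_n+\rho_n)+2\varepsilon_nd_n,\qquad\ell_n\le\Phi(y_n)-\Phi(y_{n+1})+r_n.\tag{3.5}$$

We claim that for every $\gamma>0$ there is $K>0$ such that every finite interval $J$ satisfies
$$g(J)\le\gamma\alpha(J)+K\alpha(J)\big(\Lambda_\sigma(J)+r(J)+\ell(J)\big)+K\Delta(J).\tag{3.6}$$
Otherwise, let $J^j$ violate (3.6) with $K=j$. Since $|g(J)|\le M\alpha(J)$, we have $\alpha(J^j)>0$ and
$$\Lambda_\sigma(J^j)+r(J^j)+\ell(J^j)+\Delta(J^j)/\alpha(J^j)\to0.$$

Write $J^j=[m_j,m_j+N_j]$ and $w_j=y_{m_j}$. For $0\le n\le N_j$, nonexpansiveness gives
$$\|y_{m_j+n}-R^nw_j\|\le r(J^j)\to0.$$
Since $\|y_n-q_i\|-\|y_{n+1}-q_i\|\le2^i\ell_n+r_n$, we also have
$$0\le\|w_j-q_i\|-\|R^{N_j}w_j-q_i\|\le2^i\ell(J^j)+2r(J^j)\to0.$$
By density, (2.2) holds.

Choose probability vectors $\nu_j$ on $J^j$ with
$$\int|\hat\nu_j|^2d\sigma+\sum_n\nu_j(n)^2/\varepsilon_n\to0.$$
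Then $\max\nu_j\to0$, and so $|J^j|\to\infty$. Put $\nu_j'(n)=\alpha_n/\alpha(J^j)$ for $n\in J^j$. We have
$$\max\nu_j'\le\frac1{|J^j|}+\frac{\Delta(J^j)}{\alpha(J^j)}\to0,\qquad|1-e(\omega)|\,|\hat\nu_j'(\omega)|\le2\max\nu_j'+\frac{\Delta(J^j)}{\alpha(J^j)}\to0.$$
Thus $\int|\hat\nu_j'|^2d\sigma\to0$ by dominated convergence. Translate both vectors by $-m_j$ and apply Lemma 2.1. Along a subsequence, $\sum\nu_j(n)y_n$ and $\sum\nu_j'(n)y_n$ converge weakly to the same point $p\in F(G)\cap F(T)$.

Next,
$$\sum_n\nu_j(n)d_n\le\Big(\sum_n\frac{\nu_j(n)^2}{\varepsilon_n}\Big)^{1/2}\big(Mr(J^j)\big)^{1/2}\to0.$$
We also have $\|y_n-Sp\|^2-\|y_n-p\|^2\le Md_n$, and the left-hand side is affine in $y_n$. Averaging with $\nu_j$ gives $\|p-Sp\|^2\le0$. Therefore $p\in\mathcal F$, and
$$\gamma\le\lim_j g(J^j)/\alpha(J^j)=\langle u-z,p-z\rangle\le0.$$
This contradiction proves (3.6).

**Step 4.** *In Theorem 3.1, (3) implies (1).*

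Assume (1.2), and let $\{W_j\}$ be a window sequence with limiting mass $\delta$. By (3.3) and (3.5), $r(W_j)+\ell(W_j)\le M$ for large $j$. Divide $W_j$ into $m$ consecutive intervals whose masses tend to $\delta/m$. This produces $m$ window sequences. Summing (3.6) over them and using (3), we obtain
$$\limsup_jg(W_j)\le\gamma\delta+KM\delta/m.$$
Let $m\to\infty$ and then $\gamma\to0$, and apply Step 2.

**Step 5.** *In Theorem 3.1, (2) implies (3).*

Given $\sigma\in\mathcal M$, regard $H=\mathbb R\oplus L^2(\sigma;\mathbb C)$ as a real Hilbert space. Take $C=Q=H_1=H_2=H$, $D=I$ and $A=B=\bar A=\bar B=0$, so that $G=I$. Put
$$T(t,f)=(t,e(-\,\cdot\,)f),\qquad u=(1,0),\qquad\xi=(1,\mathbf 1),$$
and let $S$ be the projection onto $\{x:\langle x,\xi\rangle\le0\}$. Since $\sigma(\{0\})=0$, we have $F(T)=\mathbb Ru$. The point $-u$ verifies (1.2), and $P_{\mathcal F}u=0$. By (2), $x_n\to0$.

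Put $k_n=\beta_n\varepsilon_n\max\{\langle x_n,\xi\rangle,0\}/\|\xi\|^2$. Then (1.1) becomes
$$T^{-n-1}x_{n+1}-T^{-n}x_n=\alpha_nu-(\alpha_n+\rho_n)T^{-n}x_n-k_nT^{-n}\xi.$$
Summing over a window sequence of limiting mass $\delta$ gives
$$\sum_{n\in W_j}k_n\big(1,e(n\,\cdot\,)\big)\to(\delta,0).$$
For large $j$, let $\nu_j(n)=k_n/k(W_j)$ on $W_j$. Then $\int|\hat\nu_j|^2d\sigma\to0$, and
$$\sum_n\frac{\nu_j(n)^2}{\varepsilon_n}\le\frac{\max_{n\in W_j}\|x_n\|}{k(W_j)}\to0.$$
This proves (3). Clearly (1) implies (2). Finally, $\Lambda_\sigma(J)$ does not increase when the numbers $\varepsilon_n$ increase. Theorem 3.1 is proved.

**Step 6.** *Proof of Theorem 3.2.*

Let $\sigma$ be as in Step 3. Fix $\gamma>0$, take $K$ from (3.6), and choose the partition for $\zeta=\gamma/K$. Let $\{W_j\}$ be a window sequence. Below, sums and maxima over $i$ are taken over the blocks $J_i\subset W_j$. The rest of $W_j$ meets at most two blocks, so by (a) it contributes $o(1)$ to $g(W_j)$.

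Since $\inf c_n>0$, (3.2) bounds $\sum_{W_j}\varepsilon_nd_n^2$. By (3.5), the Cauchy–Schwarz inequality and (b),
$$\sum_ia_ir(J_i)\le M\max_ia_i+2\Big(\sum_ia_i^2\varepsilon(J_i)\Big)^{1/2}\Big(\sum_{n\in W_j}\varepsilon_nd_n^2\Big)^{1/2}\to0.$$
By (3.5), summation by parts and (a),
$$\sum_ia_i\ell(J_i)\le\sum_ia_i\big(\Phi(y_{\min J_i})-\Phi(y_{\min J_{i+1}})\big)+\sum_ia_ir(J_i)\to0.$$
Summing (3.6) and using (c), we get $\limsup_jg(W_j)\le2\gamma$. Step 2 completes the proof. □

The last assertion of Theorem 3.1 has no counterpart without (1.2), as the next theorem and Theorem 4.3 will show. The mechanism is that many projections through small angles can turn a vector with little loss of length. This idea is familiar from the quantum Zeno effect and from Hundal's example [14]. Here the small angles are produced by the choice of evaluation times.

**Theorem 3.3.** *Let $\alpha_n=1-\beta_n=1/(n+1)$, and let $n_1<n_2<\cdots$ be positive integers with*
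$$(n_{k+1}-n_k)/\sqrt{n_k}\to\infty.$$
*There is a set $E\supset\{n_k:k\ge1\}$ such that the schedule with $c_n=1/2$ on $E$ and $c_n=1$ elsewhere is not admissible. It fails with $G=I$ and two rotations $T,S$ of $\mathbb R^3$.*

*Proof.* **Step 1.** *A scalar recursion.*

On $\mathbb R\times\mathbb C$, let $T(t,w)=(t,e(\omega)w)$, where $\omega\in(0,1)$ will be chosen later. Let $S$ be the rotation through $\pi$ about $\xi=(1,1)/\sqrt2$, and take $x_1=u=(1,0)$. Then $\mathcal F=\{0\}$, and $(I+S)/2$ is the projection onto $\mathbb R\xi$.

For $E=\{m_1<m_2<\cdots\}$, put $h_l=m_{l+1}-m_l$ and $t_l=m_l\langle x_{m_l},\xi\rangle$. From (1.1),
$$nx_n=(n-m_l)u+t_lT^{n-m_l}\xi\qquad(m_l<n\le m_{l+1}).\tag{3.7}$$
Consequently,
$$t_1=m_1/\sqrt2,\qquad t_{l+1}=h_l/\sqrt2+\cos^2(\pi h_l\omega)\,t_l.\tag{3.8}$$
It suffices to find $\omega$, $E$ and pairs $k<k'$ with $k$ arbitrarily large such that
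$$n_{k'}\ge2n_k,\qquad\prod_{n_k\le m_l<n_{k'}}\cos^2(\pi h_l\omega)>e^{-20}.\tag{3.9}$$
Indeed, all $t_l$ are positive, so (3.8) and (3.9) give
$$\|x_{n_{k'}}\|\ge e^{-20}\,\frac{n_{k'}-n_k}{\sqrt2\,n_{k'}}\ge\frac{e^{-20}}3.$$

**Step 2.** *One stage of the construction.*

Let $U\subset(0,1)$ be a nonempty open interval. Choose a reduced fraction $p/q\in U$ and an integer $K_0\ge4$ such that $p/q+1/(qq')\in U$ for all $q'\ge K_0$.

Given $k$, let $k'$ be the first index with $n_{k'}\ge2n_k$. Put
$$K=k'-k,\qquad h=\min_{k\le i<k'}(n_{i+1}-n_i).$$
Then $(K-1)h<n_k$, while $h^2/n_k\to\infty$ as $k\to\infty$. Hence $h\ge q(K+K_0+q)$ for all sufficiently large $k$.

Fix such a $k$, and choose an integer $q'$ with
$$K+K_0\le q'<K+K_0+q,\qquad pq'\equiv-1\pmod q.$$
The point $\omega_0=p/q+1/(qq')$ lies in $U$. It satisfies $q\omega_0\equiv1/q'$ and $q'\omega_0\equiv0$ modulo $1$.

The integers $q$ and $q'$ are coprime. For each $k\le i<k'$, choose $0\le b_i<q'$ with $b_iq\equiv n_{i+1}-n_i\pmod{q'}$, and insert the times
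$$n_i+q,\ n_i+2q,\ \dots,\ n_i+b_iq.$$
They precede $n_{i+1}$, because $qq'\le h$. The old gap now consists of $b_i$ gaps of length $q$ and one gap whose length is divisible by $q'$.

Since $\cos t\ge e^{-t^2}$ for $|t|\le\pi/4$, the product in (3.9) at $\omega_0$ is at least
$$\cos^{2Kq'}(\pi/q')\ge e^{-2\pi^2K/q'}\ge e^{-2\pi^2}>e^{-20}.$$
By continuity, (3.9) holds for all $\omega$ in a nondegenerate closed subinterval of $U$.

**Step 3.** *Iteration.*

Repeat Step 2 in the interior of that subinterval, taking the new $k$ larger than the previous $k'$, and continue indefinitely. Let $\omega$ belong to all the nested closed intervals. Let $E$ consist of the $n_k$ and all inserted times. Then (3.9) holds at every stage. □

## 4. Applications

We say that a schedule is **carried by** a nonempty set $E\subset\mathbb N$ if $c_n=1$ for $n\notin E$ and
$$0<\inf_{n\in E}c_n\le\sup_{n\in E}c_n<1.$$
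For such a schedule, put $\varepsilon_*=\inf_E\varepsilon_n>0$.

### 4.1. Uniformly recurrent evaluation times

The set $E$ is *uniformly recurrent* if every finite word in its indicator sequence recurs with bounded gaps. It is *Bohr dense* if, for every $s\ge1$ and $\boldsymbol\omega\in\mathbb T^s$, the set $E\boldsymbol\omega$ is dense in the compact group $\Gamma_{\boldsymbol\omega}=\overline{\mathbb Z\boldsymbol\omega}$.

**Theorem 4.1.** *Assume (C1) and (C2), and let $\{c_n\}$ be carried by $E$. If the schedule is Slater-admissible, then $E$ is Bohr dense. If $E$ is Bohr dense and uniformly recurrent, then the schedule is admissible.*

*Proof.* Suppose that $E\boldsymbol\omega$ is not dense in $\Gamma_{\boldsymbol\omega}$. By the Urysohn and Stone–Weierstrass theorems, some real trigonometric polynomial $f$ on $\Gamma_{\boldsymbol\omega}$ has positive Haar integral $f_0$ and is nonpositive on $E\boldsymbol\omega$. Write
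$$f(n\boldsymbol\omega)=f_0+\sum_lf_l\,e(n\xi_l),\qquad\xi_l\ne0.$$
Every probability vector $\nu$ on $E$ satisfies $f_0\le\sum_l|f_l||\hat\nu(\xi_l)|$. Thus condition (3) of Theorem 3.1 fails for $\sigma=\sum_l\delta_{\xi_l}$.

Now let $E$ be Bohr dense and uniformly recurrent. Given $\sigma\in\mathcal M$, put $d\sigma'=d\sigma+\varepsilon_*^{-1}d\omega$. We claim that $0$ lies in the closed convex hull of $\{e(n\,\cdot\,):n\in E\}$ in $L^2(\sigma')$.

Otherwise, separation gives $f\in L^2(\sigma')$ with $\operatorname{Re}\int e(n\omega)f\,d\sigma'\ge1$ on $E$. Split the measure $f\sigma'$ into finitely many atoms, an atomic remainder of total variation less than $1/4$, and a continuous part. This yields
$$\phi(n)+\phi_c(n)\ge3/4\qquad(n\in E).$$
Here $\phi$ is a real trigonometric polynomial with nonzero frequencies, which we collect in a vector $\boldsymbol\omega$. By Wiener's lemma, $N^{-1}\sum_{n\le N}|\phi_c(n)|^2\to0$.

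Since $\phi$ has mean zero, there is a nonempty open set $V\subset\Gamma_{\boldsymbol\omega}$ such that $\phi(n)<1/2$ whenever $n\boldsymbol\omega\in V$. By Bohr density and compactness, there is a finite $E'\subset E$ such that every translate of $E'\boldsymbol\omega$ meets $V$. By uniform recurrence, $\{n\in E:\phi(n)<1/2\}$ has bounded gaps. On this set $\phi_c>1/4$, a contradiction. The claim follows.

Given $\zeta>0$, choose a finitely supported probability vector $\nu$ on $E$ with $\int|\hat\nu|^2d\sigma'\le\zeta$. For some $L$, every interval $J$ of length $L$ contains a translate of its support lying in $E$. Parseval's identity gives $\Lambda_\sigma(J)\le\zeta$.

The partition into intervals of length $L$ therefore satisfies (c) of Theorem 3.2. It also satisfies (a) and (b), because $a_i\to0$, $\sum|a_{i+1}-a_i|\le L\sum\Delta_n$ and $\varepsilon(J_i)\le L$. □

**Remark 4.2.** Taking $E=\mathbb N$ shows that the convergence asserted in [17, Theorem 3.1] holds for every schedule in a compact subinterval of $(0,1)$, with no condition on its variation. On the other hand, skipping $S$ on a single residue class is not even Slater-admissible, however large the modulus.

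Uniform recurrence cannot be dropped. Griesmer [12] constructed a Bohr dense set $E$ and a continuous probability measure $\sigma$ with $\int e(n\omega)\,d\sigma\to1$ along $E$; see also [1]. For schedules carried by this set, $\Lambda_\sigma(W_j)\to1$ on every window sequence.

### 4.2. Polynomially sparse evaluation times

**Theorem 4.3.** *Let $\alpha_n=1-\beta_n=1/(n+1)$, let $\theta>1$, and put $E_\theta=\{\lfloor k^\theta\rfloor:k\ge1\}$.*

1. *A schedule carried by $E_\theta$ is admissible if and only if $\theta$ is not an integer.*
2. *All schedules carried by supersets of $E_\theta$ are admissible if and only if $\theta<2$.*
3. *All schedules carried by supersets of $E_\theta$ are Slater-admissible if and only if $\theta$ is not an integer.*

*Proof.* If $\theta$ is an integer, then $E_\theta$ misses the residue class $2$ modulo $4$. By Theorem 4.1, no schedule carried by it is Slater-admissible. From now on, let $\theta\notin\mathbb N$ and $n_k=\lfloor k^\theta\rfloor$.

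**Step 1.** *For integers $L\ge1$ and $0\le h<h'<L$, and for real $\omega\notin\mathbb Z$,*
$$\frac1X\sum_{i\le X}e\big(\omega(n_{iL+h}-n_{iL+h'})\big)\to0.\tag{4.1}$$

We use Boshernitzan's theorem [5]. It states that a function $f$ of polynomial growth in a Hardy field is uniformly distributed modulo $1$ on the integers if $|f(x)-P(x)|/\log x\to\infty$ for every $P\in\mathbb Q[x]$.

Put $f_1(x)=(Lx+h)^\theta$ and $f_2(x)=(Lx+h')^\theta$. Every nontrivial real linear combination of $f_1$ and $f_2$ is asymptotic to a nonzero multiple of $x^\theta$ or of $x^{\theta-1}$. Both exponents are positive and nonintegral, so the theorem applies to each such combination.

Write $e(\omega\lfloor x\rfloor)=e(\omega x)\chi(x)$, where $\chi$ is 1-periodic, Riemann integrable and of modulus $1$. Let $\tilde\chi$ be a Fejér mean of $\chi$. Since $f_1(i)$ and $f_2(i)$ are uniformly distributed, replacing $\chi$ by $\tilde\chi$ changes the average in (4.1) by at most $2\|\chi-\tilde\chi\|_{L^1}+o(1)$.

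The new average is a finite linear combination of averages of
$$e\big((\omega+s)f_1(i)-(\omega+t)f_2(i)\big),\qquad s,t\in\mathbb Z.$$
Each of these tends to zero, since $\omega+s\ne0$. Letting $\tilde\chi\to\chi$ in $L^1$ proves (4.1).

**Step 2.** *Conditions (a) and (c) of Theorem 3.2 hold for every schedule carried by a superset of $E_\theta$.*

Fix $L$ and take $J_i=[n_{iL},n_{(i+1)L})$. Then
$$a_i=\theta\log(1+1/i)+O(i^{-\theta}),$$
which gives (a). Test $\Lambda_\sigma(J_i)$ with the uniform probability on the $L$ points of $E_\theta\cap J_i$. By (4.1) and dominated convergence,
$$\limsup_X\frac1X\sum_{i\le X}\Lambda_\sigma(J_i)\le\frac{\sigma(\mathbb T)+\varepsilon_*^{-1}}L.$$

Suppose that the blocks contained in $W_j$ have indices $i_0\le i\le i_1$. Then $\theta\log(i_1/i_0)\le1+o(1)$. For large $j$, it follows that $i_1\le3i_0$ and $a_i\le6\theta/i_1$. The upper limit in (c) is therefore at most $6\theta(\sigma(\mathbb T)+\varepsilon_*^{-1})/L$. This is at most $\zeta$ when $L$ is large.

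**Step 3.** *Conclusion.*

For a schedule carried by $E_\theta$, we have $\varepsilon(J_i)\le L$, so (b) holds. This proves (1), and (3) follows from the last assertion of Theorem 3.1.

For a schedule carried by any superset,
$$a_i\varepsilon(J_i)\le a_i|J_i|=O(i^{\theta-2}).$$
Thus (b) holds when $\theta<2$. When $\theta>2$, we have $(n_{k+1}-n_k)/\sqrt{n_k}\to\infty$, and Theorem 3.3 supplies an inadmissible enlargement. This proves (2). □

**Remark 4.4.** Condition (b) of Theorem 3.2 cannot be weakened to boundedness. Apply the construction of Theorem 3.3 to $E_\theta$ with nonintegral $\theta>2$. There $K\sim(2^{1/\theta}-1)k$, so at each stage we may take $k$ large enough that $q'\le2k$. At most $2i$ times are then inserted between $n_i$ and $n_{i+1}$. The resulting schedule is inadmissible, although the partitions of Step 2 satisfy (a), (c) and $\sup_ia_i\varepsilon(J_i)<\infty$.

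## 5. An exactly solvable example

Take the data in Step 1 of the proof of Theorem 3.3, with $\omega=1/2$. The iterates remain in $\mathbb R^2$, where
$$T(t,w)=(t,-w),\qquad S(t,w)=(w,t),\qquad x_1=u=(1,0).$$
The only common solution is $0$. By (3.8), an odd gap $h_l$ resets $t_{l+1}$ to $h_l/\sqrt2$, whereas an even gap adds $h_l/\sqrt2$ to $t_l$. Formula (3.7) then gives Table 1.

| Evaluation times $E$ | Iterates | $x_n\to0$ |
|---|---|---|
| All positive integers | $x_n=\left(\frac3{2n},-\frac1{2n}\right)$ for $n\ge2$ | Yes |
| Even integers | $x_n=\left(\frac12+\frac1n,\frac12-\frac1n\right)$ for even $n$ | No |
| Integers with odd binary digit sum | $\lVert x_n\rVert<7/n$ | Yes |

*Table 1. Three schedules for the same problem.*

The last row is the Thue–Morse schedule. Its indicator sequence contains neither $000$ nor $10101$. Hence $h_l\le3$ and $t_l\le5/\sqrt2$, which gives the stated bound.

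The Thue–Morse set is uniformly recurrent. It is also Bohr dense, because the binary digit sum $s_2$ satisfies $N^{-1}\sum_{n<N}(-1)^{s_2(n)}e(n\omega)\to0$ for every $\omega$ [11]. By Theorem 4.1, this schedule solves every consistent problem, although it evaluates $S$ with the same frequency as the failing schedule in the second row.

## 6. Conclusion

Under (C1) and (C2), the schedules for which (1.1) solves every problem with a Slater point are described exactly by the quantities $\Lambda_\sigma$. They can be tested on orthogonal mappings and half-spaces, and they remain valid when evaluations of $S$ are added.

Without a Slater point, added evaluations can destroy convergence. For the anchor weights $1/(n+1)$ and the times $\lfloor k^\theta\rfloor$ with nonintegral $\theta>1$, this can happen precisely when $\theta>2$. Theorem 3.2 is only a sufficient condition, and we have not characterized all admissible schedules. By Theorem 4.3, such a characterization cannot be monotone in the weights $1-c_n$.
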